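# The Sharp Threshold for Local Matrix Completion in Rank at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Each entry of a generic $N\times N$ matrix of fixed rank $r\ge3$ is observed independently with probability $p$. We determine when the missing entries can be recovered from few observations each. The threshold is sharp and equals $p_c=c_rN^{-2r/(r^2+2r-1)}$, with an explicit constant $c_r$. For $p\ge(1+\varepsilon)p_c$, with high probability, every entry can be computed from at most $\log^2N$ observations by solving minors one at a time. For $p\le(1-\varepsilon)p_c$, almost no entry is determined, even up to finite choice, by any $N^\delta$ observations, where $\delta>0$ depends only on $r$. Iterating rules of that size does not help. Thus no local rule improves on minors, even in the leading constant. The lower bound rests on a structure theorem: a circuit of the determinantal matroid with $k$ more entries than the sparsity bound requires is a forest of minors, up to $O(k+1)$ defects.

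## 1. Introduction

### 1.1 Local Matrix Completion

Király, Theran, Tomioka and Uno [9] showed that the entries of a generic low-rank matrix which can be recovered up to finite choice depend only on the mask, the set of observed positions. A missing entry is recoverable exactly when it lies in a circuit of the determinantal matroid whose other entries are observed. Their reconstruction algorithm uses only the simplest circuits, the $(r+1)\times(r+1)$ minors. They call a mask *$r$-closable* if this algorithm fills the matrix.

This leaves a gap. A random mask is finitely completable at density $O(N^{-1}\log^2N)$, but $r$-closability is established only at density $O(N^{-2/(r+2)}\log N)$ [9, Section 2.6]. That section asks for the threshold of $r$-closability, and its experiments suggest the order $N^{-2/(r+2)}$. There are also infinitely many other circuits [8, 9], and each is a further completion rule. One may hope that a richer list of rules closes part of the gap.

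Completion by minors is a bipartite form of graph bootstrap percolation, whose random version was introduced by Balogh, Bollobás and Morris [2]. In a complete host graph, Bayraktar and Chakraborty [5] studied complete bipartite patterns, and Bartha and Kolesnik [3] found the threshold up to constants for strictly balanced patterns. Kolesnik et al. [10] treat the exponent for general patterns. For cliques on at least five vertices, Bartha, Kolesnik, Kronenberg and Peled [4] found the sharp threshold, whose constant comes from Fuss–Catalan numbers. We take the tree-shaped witnesses and the form of the constant from [4], and the second moment method on ladders from [2, 3].

The lower bounds in those papers concern one fixed pattern, and follow the order in which its copies are completed. A general circuit comes with no such order. Published restrictions on circuits include the degree and size bounds of [8, 9], and Tyomkyn's theorem [12], which implies that $K_{3,3}$ is the only cubic circuit in rank two.

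### 1.2 Results

We show that, in every fixed rank $r\ge3$, richer local rules gain nothing over minors.

- In section 2.1 we state the main result, Theorem 2.1.3. On random masks, all local closures have the same sharp threshold $p_c$, whether they use only minors or all rules with up to $N^\delta$ entries. In particular, $p_c$ is the threshold for $r$-closability. It is polynomially smaller than the order suggested in [9].

- In section 2.2 we show, for $r\ge2$, that a circuit with $v$ rows and columns in total has at least $\frac{r^2+2r-1}{2r}(v-2)+2$ entries. An exact identity expresses the excess over this bound as a sum of nonnegative terms.

- In section 2.3 we prove the structure theorem for $r\ge3$. It gives a count of all circuits of small excess with the exact exponential rate.

- In sections 2.4 and 2.5 we prove the two halves of Theorem 2.1.3.

The lower bound is about locality. It does not restrict methods, such as nuclear norm minimization, that use all observations at once.

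## 2. Theory of Local Completion

### 2.1 What is Local Completion?

Fix $r\ge2$. Let $U$ and $V$ be matrices of indeterminates with $r$ columns and with rows $U_i$ and $V_j$. Let $\mathbb F$ be the field they generate over $\mathbb C$. The generic matrix of rank $r$ is $UV^\top$. We view a set of positions as a bipartite graph whose vertices are the rows and columns it meets.

**Definition 2.1.1.** A set $S$ of positions *determines* a position $f$ if the entry of $UV^\top$ at $f$ is algebraic over the entries in $S$. The *$L$-local closure* of a mask is the smallest set which contains the mask and every position determined by at most $L$ of its own elements.

A *block* is the set of all positions in some $r+1$ rows and $r+1$ columns. A *minor step* computes the only unknown entry of a block from the vanishing of its determinant.

If $f\notin S$ and $S$ is a minimal set determining $f$, then $S\cup\{f\}$ is a circuit of the determinantal matroid. Minor steps determine entries uniquely [9, Proposition 2.3.26].

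**Notations 2.1.2.** Put
$$\kappa=r^2+2r,\qquad \lambda=\frac{\kappa-1}{2r},\qquad \gamma=\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}},\qquad \theta=\Big(\frac{r!^2}{\gamma}\Big)^{1/(2r)},$$
and
$$p_c=\Big(\frac\theta N\Big)^{1/\lambda}=\Big(\frac{r!^2}{\gamma N^{2r}}\Big)^{1/(r^2+2r-1)}.$$
A block has $\kappa+1$ entries, and $1<\lambda\le r$. We write $G(N,N,p)$ for the random mask, and w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem 2.1.3.** *Fix $r\ge3$. There is $\delta=\delta(r)>0$ such that the following hold for every fixed $\varepsilon\in(0,1)$.*

*(i) If $p\ge(1+\varepsilon)p_c$, then w.h.p. every missing entry of $G(N,N,p)$ can be computed by minor steps from at most $\log^2N$ observed entries. In particular, the mask is $r$-closable.*

*(ii) If $p\le(1-\varepsilon)p_c$, then the expected number of positions determined by at most $N^\delta$ observed entries is $O(N^2p)$. Moreover, w.h.p. the $N^\delta$-local closure contains only such positions, so it has $o(N^2)$ elements.*

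**Remark 2.1.4.** For $N=100$, the value $N^2p_c$ is about $1380$ when $r=3$ and about $3680$ when $r=6$. The corresponding experimental figures in [9, Section 4.2] are about $1300$ and at least $3700$.

### 2.2 The Linear Algebra of a Circuit

A *stress* is a matrix $\Omega$ over $\mathbb F$ with $U^\top\Omega=0$ and $\Omega V=0$. A set of positions is dependent if and only if it supports a nonzero stress [9, Theorem 2.5.14 and Remark 2.5.17].

In this section and the next, $C$ is a circuit with $m$ rows, $n$ columns and $e$ entries, and we discard all other rows and columns. We put $v=m+n$ and define the *excess* of $C$ as
$$k=e-\lambda(v-2)-2 .$$
The stresses supported in $C$ are the multiples of one matrix $\Omega$, whose support is all of $C$. Let $\Omega_j$ be its columns, $W$ their span, and $s=\dim W$.

**Notations 2.2.1.** Let $Q=\{w\in\mathbb F^m:U^\top w=0\}$, and let $Q(P)$ be the subspace of vectors supported in the row set $P$. Any $r$ rows of $U$ are independent, so $\dim Q(P)=\max(|P|-r,0)$. For nonzero $w\in Q$ put
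$$S(w)=Q(\operatorname{supp}w),\qquad x(w)=|\operatorname{supp}w|-r-1=\dim S(w)-1 .$$
We call $w$ *short* if $x(w)=0$, and *long* otherwise.

The *components* of a finite family of nonzero vectors are those of its linear matroid. Their spans form a direct sum. The family is *connected* if it has one component.

The first lemma is a form of Whiteley's description of the generic matroid of scene analysis [13]. We give a direct proof.

**Lemma 2.2.2.** *If $(w_j)$ is a connected family in $Q$ and $P$ is the union of the supports, then $\sum_jS(w_j)=Q(P)$.*

*Proof.* Let $z\in\mathbb F^m$ be orthogonal to every $S(w_j)$. Then for each $j$ there is $h_j\in\mathbb F^r$ with $z=Uh_j$ on $\operatorname{supp}w_j$. It suffices to show that all $h_j$ are equal, for then $z$ is orthogonal to $Q(P)$.

Any two members lie in a minimal dependent subfamily. Rescale its members so that $\sum w_j=0$. Let $\partial$ be the derivative with respect to $U_{ic}$. The vector $\partial w_j$ is supported in $\operatorname{supp}w_j$, so differentiating $U^\top w_j=0$ gives
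$$z\cdot\partial w_j=h_j\cdot U^\top\partial w_j=-(h_j)_c\,(w_j)_i .$$
Summing over the subfamily gives $\sum_j(h_j)_c\,w_j=0$. By minimality, $(h_j)_c$ is constant on the subfamily. □

**Lemma 2.2.3.** *Let $P_1,\dots,P_c$ be sets of rows. Let $W_0\subseteq W$ be spanned by vectors each supported in one of these sets. Then the incidence graph between these sets and all $m$ rows has at most $1+r(s-\dim W_0)$ connected components.*

*Proof.* Consider diagonal matrices $D$ that are constant on the rows of each connected component. They satisfy $DW_0\subseteq Q$, so $DW\subseteq Q$ imposes at most $r(s-\dim W_0)$ linear conditions. If $DW\subseteq Q$, then $D\Omega$ is a stress supported in $C$, and hence $D$ is scalar. □

Put $X=\sum_jx(\Omega_j)$, and let $Y$ be the dimension of the kernel of the summation map
$$\bigoplus_j S(\Omega_j)/\langle\Omega_j\rangle\longrightarrow Q/W. \tag{1}$$
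The next proof differentiates a stress with respect to the configuration, a standard device in the theory of global rigidity [7].

**Proposition 2.2.4.** *For $r\ge2$ we have $k\ge0$, and*
$$m=rs+O(k+1),\quad n=rs+O(k+1),\quad X=(r-1)s+O(k+1),\quad Y=O(k),$$
*with constants depending only on $r$.*

*Proof.* A relation $\sum c_j\,\Omega_j\otimes V_j=0$ gives a stress $\Omega\operatorname{diag}(c)$. So the only relation among the tensors $\Omega_j\otimes V_j\in W\otimes\mathbb F^r$, up to scaling, is that their sum is zero. Therefore $a:=rs+1-n\ge0$.

The columns also form a connected family, since a direct sum decomposition would split this relation. By Lemma 2.2.2 the map (1) is surjective, so
$$e=(r+1)n+X,\qquad X=m-r-s+Y. \tag{2}$$

Define $\Phi:\bigoplus_jS(\Omega_j)\to Q\otimes\mathbb F^r$ by $\Phi(z)=\sum_j z_j\otimes V_j$. Its kernel is the line of stresses supported in $C$. Differentiate $\sum_l\Omega_l\otimes V_l=0$ with respect to $V_{jc}$. Since $\partial\Omega_l\in S(\Omega_l)$, the tensor product of $\Omega_j$ with the $c$-th unit vector lies in the image of $\Phi$. Hence $\Phi^{-1}(W\otimes\mathbb F^r)$ has dimension $rs+1$.

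The map $(z_j)\mapsto(V_{j1}z_j)$ embeds this space in $\{(z_j):\sum z_j\in W\}$, which has dimension $n+Y$. Thus $Y_1:=Y-a\ge0$.

Transposing gives $b:=rs+1-m\ge0$ and a corresponding number $Y_2\ge0$. Now (2) and its transpose read
$$e=(\kappa-1)s+2-ra-b+Y_1=(\kappa-1)s+2-rb-a+Y_2 .$$
Average these, and use $\lambda(v-2)=(\kappa-1)s-\lambda(a+b)$. This yields
$$k=\frac{r-1}{2r}(a+b)+\frac{Y_1+Y_2}{2}.$$
All terms on the right are nonnegative, and the claims follow. □

### 2.3 The Structure of Sparse Circuits

From now on $K=k+1$, and $O(K)$ denotes a quantity of absolute value at most $K$ times a constant depending only on $r$.

**Definition 2.3.1.** In a sequence of blocks $B_1,\dots,B_t$, the block $B_\ell$ is *attached at $f_\ell$* if it shares exactly one row and one column with $B_1\cup\dots\cup B_{\ell-1}$, and their crossing $f_\ell$ belongs to an earlier block.

**Theorem 2.3.2.** *Let $r\ge3$, and let $C$ be a circuit. There are blocks $B_1,\dots,B_t$ on the rows and columns of $C$, and a set $\mathcal A$ of indices of blocks attached at pairwise distinct positions, such that*
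$$t=\frac v{2r}+O(K),\qquad |\mathcal A|=t+O(K),$$
*and $C$ differs from $\bigcup_\ell B_\ell\setminus\{f_\ell:\ell\in\mathcal A\}$ in $O(K)$ positions.*

The main work is to find the blocks inside the stress.

**Proposition 2.3.3.** *For $r\ge3$ we can write $\Omega=\omega_1+\dots+\omega_t+\Omega_0$, where $t=s+O(K)$, the $\omega_\ell$ are linearly independent stresses whose supports are blocks, and $\Omega_0$ has $O(K)$ nonzero entries.*

*Proof.* Call a family of nonzero vectors in $W$ *free* if the summation map $\bigoplus_wS(w)/\langle w\rangle\to Q/W$ is injective. Deleting members, or adding short vectors of $W$, preserves freeness.

For a subfamily $A$, write $s_A$ for the dimension of its span and $P_A$ for the union of its supports. If $A$ is free and connected, Lemma 2.2.2 gives
$$|P_A|-r=s_A+\sum_{w\in A}x(w). \tag{3}$$
The proof has five steps.

*(i) A free family of columns.* Delete one column of $\Omega$. While the remaining columns are not free, delete a column on which some vector in the kernel of (1) is nonzero. This deletes at most $Y+1$ columns in total.

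The remaining tensors $\Omega_j\otimes V_j$ are independent. So any set of remaining columns has size at most $r$ times its rank. If $c_0$ of these columns are coloops, that is, form a component alone, then
$$n-Y-1\le r(s-c_0)+c_0,$$
so $c_0=O(K)$. Delete the coloops as well. We obtain a free family of $rs+O(K)$ columns, without coloops, whose span has dimension $s+O(K)$.

For a family with components $A$, put
$$\Pi=\sum_A\big(|P_A|-1-rs_A\big).$$
Lemma 2.2.3 gives $\sum_A(|P_A|-1)\ge m-O(K)$ for our family. Hence its initial value satisfies $\Pi_0\ge-O(K)$.

*(ii) Splitting long columns.* Suppose that a component $A$ with at least two members contains a long vector $w$. Let $A_1,\dots,A_g$ be the components of $A\setminus\{w\}$. Since $A$ is connected, $w=w_1+\dots+w_g$ with $w_\ell$ a nonzero vector in the span of $A_\ell$. A *split* deletes $w$ and adds those $w_\ell$ that are short.

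The family stays free and keeps its span. The component $A$ is replaced by $g$ components, with the spans and supports of the $A_\ell$.

Put $o=\sum_\ell|P_{A_\ell}|-|P_A|$. Applying (3) to $A$ and to each $A_\ell$ gives $o=r(g-1)-x(w)$. Thus $\Pi$ increases by
$$\Delta=o-(g-1)=(r-1)(g-1)-x(w). \tag{4}$$
Cancellation in $\sum w_\ell$ can occur only in rows shared by several $P_{A_\ell}$. A row in $c\ge2$ of these sets contributes at most $c\le2(c-1)$ to $\sum_\ell|\operatorname{supp}w_\ell|$. Hence
$$|\operatorname{supp}w|\ge\sum_\ell|\operatorname{supp}w_\ell|-2o .$$
Substituting $x(w)=r(g-1)-o$, this becomes
$$\sum_\ell x(w_\ell)\le\Delta. \tag{5}$$

Call a component consisting of one long vector $z$ a *long singleton*. If $A_\ell=\{z\}$ is one, then $x(w_\ell)=x(z)$. Let $\sigma$ be $\Delta$ minus the sum of $x(z)$ over the long singletons created by the split. By (5), $\sigma\ge0$. Moreover $\sigma\ge1$ if $w_\ell$ is long for some $A_\ell$ that is not a long singleton.

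Each split removes a long vector and adds none, so the process stops. The final components are $q$ long singletons and some components of short vectors, which we call *pieces*. By (3), a piece has $|P_A|=r+s_A$. The final value of $\Pi$ is therefore
$$\sum_zx(z)-(r-1)\sum_{\text{pieces}}(s_A-1).$$
There were no long singletons at the start. Comparing with $\Pi_0$, we get
$$\sum_{\text{splits}}\sigma+(r-1)\sum_{\text{pieces}}(s_A-1)=-\Pi_0=O(K). \tag{6}$$

*(iii) There are few exceptional columns.* Call a split *irregular* if some $w_\ell$ is long. By (6), there are at most $q+O(K)$ irregular splits.

Label each member $w$ of the family by the column $j$ it comes from, and follow the dimension of the span of the tensors $w\otimes V_j$. It starts at $rs+O(K)$. A regular split does not lower it, and an irregular split lowers it by at most one. At the end it is at most $r(s-q)+q$. Thus
$$(r-1)q\le q+O(K).$$
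As $r\ge3$, we conclude that $q=O(K)$.

Let $Z$ consist of the columns deleted in (i), the columns split irregularly, and the long singletons. Then $1\le|Z|=O(K)$.

Every column $j\notin Z$ is a sum of $g_j\ge1$ short vectors lying in distinct pieces. We call these vectors its *parts*. Let $I=\sum_{j\notin Z}g_j$. By (4) and (6),
$$\sum_{j\notin Z}x(\Omega_j)=(r-1)(I-n)+O(K).$$
Let $h$ be the number of entries of $C$ in the columns of $Z$. Proposition 2.2.4 then gives
$$h=(r-1)\big((r+1)s-I\big)+O(K). \tag{7}$$

Call a piece with $s_A=1$ an *atom*, and identify it with a short vector $\alpha$ spanning it. By (6), there are $s+O(K)$ atoms. The supports of the other pieces cover a set $R$ of $O(K)$ rows.

By Lemma 2.2.3, the incidence graph between atoms and rows has $O(K)$ components. It has $(r+1)s+O(K)$ edges and as many vertices, up to $O(K)$. So its cycle space has dimension $O(K)$, and the same holds for each subgraph. Consequently,
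$$\text{any } c \text{ atoms cover at least } rc-O(K)\text{ rows.} \tag{8}$$

*(iv) Counting parts.* Let $n_A$ be the number of parts in the piece $A$. The tensors $\Omega_j\otimes V_j$ with $j\notin Z$ are independent, so
$$n-|Z|\le\sum_A\min(n_A,rs_A).$$
Writing $(\cdot)_+$ for the positive part, it follows that $\sum_\alpha(r-n_\alpha)_+=O(K)$.

For an atom $\alpha$, write the part of column $j$ in it as $\beta_{\alpha j}\alpha$, and put
$$y_\alpha=\sum_{j\notin Z}\beta_{\alpha j}V_j .$$
Call $\alpha$ *open* if $y_\alpha\ne0$, and *closed* otherwise. Let $c$ be the number of open atoms. Put $n^*_\alpha=r$ for open atoms and $n_\alpha^*=r+1$ for closed ones.

Any $r$ of the $V_j$ are independent, so a closed atom has either no parts or at least $r+1$. Hence $\sum_\alpha(n^*_\alpha-n_\alpha)_+=O(K)$.

Let $\zeta$ be $\sum_\alpha(n_\alpha-n_\alpha^*)_+$ plus the number of parts in pieces that are not atoms. Then $I=(r+1)s-c+\zeta+O(K)$, and (7) becomes
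$$h=(r-1)(c-\zeta)+O(K). \tag{9}$$

Let $\mu_i$ be the number of open atoms whose support contains row $i$, plus the number of entries of $C$ in row $i$ and in columns of $Z$. For $i\notin R$, row $i$ of $\Omega V=0$ reads
$$\sum_{\alpha\text{ open}}\alpha_i\,y_\alpha+\sum_{d\in Z}\Omega_{id}V_d=0 . \tag{10}$$
This sum has exactly $\mu_i$ nonzero terms, so $\mu_i\neq1$. Apply (8) to the open atoms:
$$h+(r+1)c=\sum_i\mu_i\ge2rc+\sum_i(\mu_i-2)_+-O(K).$$
Together with (9), this gives
$$\zeta=O(K),\qquad\sum_i(\mu_i-2)_+=O(K). \tag{11}$$

*(v) The blocks.* Let $\mathcal N$ be the set of open atoms for which $y_\alpha$ is parallel to no $V_d$ with $d\in Z$. By (11), all but $O(K)$ rows satisfy $i\notin R$ and $\mu_i\le2$. If such a row meets an atom of $\mathcal N$, then (10) has exactly two terms. The second term must come from another atom of $\mathcal N$.

So $\mathcal N$ covers at most $\frac{r+1}2|\mathcal N|+O(K)$ rows. By (8), $|\mathcal N|=O(K)$.

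Call an atom *good* if $n_\alpha=n_\alpha^*$ and $\alpha\notin\mathcal N$. All but $O(K)$ atoms are good. All but $O(K)$ parts lie in good atoms; call the other parts *bad*.

For a good atom, let $\beta_\alpha\in\mathbb F^n$ have the coordinates $\beta_{\alpha j}$ outside $Z$. If $\alpha$ is closed, let $\beta_\alpha$ vanish on $Z$. If $\alpha$ is open, give $\beta_\alpha$ one nonzero coordinate $\beta_{\alpha d}$ in $Z$, chosen so that $y_\alpha+\beta_{\alpha d}V_d=0$. In both cases $\alpha\beta_\alpha^\top$ is a stress whose support is a block. These stresses are independent, because the atoms are.

Subtract them all from $\Omega$, and call the remaining stress $\Omega_0$. Outside $Z$, its entries come from bad parts, so $O(K)$ of them are nonzero. Inside $Z$, row $i$ has at most $\mu_i$ nonzero entries.

A nonzero row of a stress has at least $r+1$ nonzero entries. So row $i$ of $\Omega_0$ vanishes unless it meets a bad part or $\mu_i\ge3$. By (11), these rows have $\sum\mu_i=O(K)$. □

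*Proof of Theorem 2.3.2.* Let $B_\ell=\operatorname{supp}\omega_\ell$ and $E_0=\operatorname{supp}\Omega_0$. Proposition 2.2.4 gives $v=2rt+O(K)$, and hence $e=(\kappa-1)t+O(K)$.

Call a position a *hole* if it lies in some block but not in $C\cup E_0$. Join two blocks if they share a hole. The sum of the $\omega_\ell$ over a connected component of this graph vanishes at every hole. These sums are independent, and any combination of them that vanishes on $E_0$ is a stress supported in $C$. Hence there are at most $|E_0|+1=O(K)$ components.

Order the blocks so that each one, except the first in its component, shares a hole $f_\ell$ with an earlier block. Such a block brings at most $2r$ new vertices. The blocks cover all but $O(K)$ of the $2rt+O(K)$ vertices of $C$. So all but $O(K)$ blocks bring exactly $2r$ new vertices and are attached at their hole $f_\ell$. Let $H$ be the set of these holes.

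Each of these attached blocks brings $\kappa$ new positions, so $|\bigcup B_\ell|=\kappa t+O(K)$. Apart from positions of the $O(K)$ other blocks, only positions in $H$ are covered more than once. A position covered once and outside $E_0$ lies in $C$. Also $C\subseteq E_0\cup\bigcup B_\ell$ and $C\cap H=\emptyset$.

Thus $C$ differs from $\bigcup B_\ell\setminus H$ in $O(K)$ positions. Comparing sizes gives $|H|=t+O(K)$. Let $\mathcal A$ contain one attached block for each element of $H$. □

**Corollary 2.3.4.** *For $r\ge3$ there is a constant $D=D(r)$ with the following property. The number of circuits of excess $k$ that span $m$ given rows and $n$ given columns is at most*
$$m!\,n!\;\theta^{-v}\,v^{D(k+1)} .$$

*Proof.* We encode the structure in Theorem 2.3.2. First specify $t_0=|\mathcal A|$, the blocks outside $\mathcal A$, and the $O(K)$ corrections. There are $v^{O(K)}$ choices.

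Put the $b=O(K)$ positions of the blocks outside $\mathcal A$ in a queue. For each position in turn, record one bit, saying whether a block of $\mathcal A$ not yet recorded is attached there. If so, record its set of $r$ new rows and its set of $r$ new columns, and append its other $\kappa$ positions to the queue in lexicographic order.

The $f_\ell$ are distinct and lie in earlier blocks, so every block of $\mathcal A$ is reached. The number of bit strings is at most
$$\binom{\kappa t_0+b}{t_0}\le\kappa^{t_0}\Big(\frac{\kappa}{\kappa-1}\Big)^{(\kappa-1)t_0+b}\le\gamma^{t_0}2^{b}.$$
The recorded sets are pairwise disjoint, so they can be chosen in at most $m!\,n!/r!^{2t_0}$ ways. Finally, $(\gamma/r!^2)^{t_0}=\theta^{-2rt_0}\le\theta^{-v}2^{O(K)}$. □

### 2.4 Sampling Below the Threshold

*Proof of Theorem 2.1.3 (ii).* Fix a position $f$. We count the circuits $C\ni f$ with $v$ vertices whose other entries are all observed.

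Given $m$ and $n$, there are at most $N^{v-2}/((m-1)!\,(n-1)!)$ choices for the other rows and columns. A circuit of excess $k$ is present with probability $p^{\lambda(v-2)+1+k}$, where $k$ is a nonnegative multiple of $1/(2r)$.

We have $Np^\lambda=\theta\,(p/p_c)^\lambda$. By Corollary 2.3.4, the expected number of these circuits is therefore at most
$$\theta^{-2}\,p\;v^{D+3}\,(p/p_c)^{\lambda(v-2)}\sum_k(v^Dp)^k . \tag{12}$$

Choose $\delta=1/(4\lambda D)$. For $v\le N^{2\delta}$ we have $v^Dp\to0$, so the last sum is bounded. Since $p\le(1-\varepsilon)p_c$, the sum of (12) over all $v\le N^{2\delta}$ is $O(p)$. Its sum over $\log^2N/r\le v\le N^{2\delta}$ is $o(N^{-2})$.

Let $\ell(f)$ be the least number of observed entries that determine $f$. If $f$ is missing and $\ell(f)$ is finite, then $f$ lies in a circuit with $\ell(f)$ observed entries. This circuit satisfies
$$\ell(f)/r\le v\le\ell(f).$$
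The left inequality holds because the determinantal variety has dimension $r(v-r)$. The right one holds because all degrees in a circuit are at least $r+1$.

It follows that the expected number of positions with $\ell(f)\le N^{2\delta}$ is $O(N^2p)$. Also, w.h.p. no position has
$$\log^2N<\ell(f)\le N^{2\delta}.$$

We finish with the argument of Aizenman and Lebowitz [1], on the event that this gap holds. Suppose that $f$ is determined by at most $N^\delta$ positions, each with $\ell\le\log^2N$. Algebraic dependence is transitive, so $\ell(f)\le N^\delta\log^2N\le N^{2\delta}$. Hence $\ell(f)\le\log^2N$. By induction, the whole $N^\delta$-local closure consists of such positions. Markov's inequality shows that w.h.p. there are $o(N^2)$ of them. □

### 2.5 Sampling Above the Threshold

**Definition 2.5.1.** To *expand* an edge, add $r$ new rows and $r$ new columns, and replace the edge by the other $\kappa$ positions of the block they form with its two ends. A *$t$-witness* for a position $f$ is a graph obtained from the single edge $f$ by $t\ge1$ expansions. The ends of $f$ are its *roots*, and its other vertices are *inner*.

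A $t$-witness has $2rt$ inner vertices and $2rt\lambda+1$ edges. Undoing the expansions computes $f$ from it by minor steps. By induction, its inner vertices induce a connected graph, and both roots have inner neighbours.

If $T$ is a witness for $f$, then its blocks are the 3-connected components of $T\cup\{f\}$. They are therefore determined by the graph [6]. The expansions form a $\kappa$-ary tree. So, with $M$ rows and $M$ columns available for inner vertices, the number of $t$-witnesses for $f$ is
$$\mathrm{FC}_t\Big(\frac{M!}{r!^t\,(M-rt)!}\Big)^2,\qquad \mathrm{FC}_t=\frac1{(\kappa-1)t+1}\binom{\kappa t}{t}=\Theta(\gamma^tt^{-3/2}). \tag{13}$$

**Lemma 2.5.2.** *Let $H$ be a subgraph of a witness $T$, with $u$ inner vertices.*

*(a) If $H$ misses an edge of $T$, then $e(H)\le\lambda u$.*

*(b) If $u\ge1$ and $H$ has at most one root, then $e(H)\le\lambda(u-1)+1$.*

*(c) If $u\ge1$ and $H$ has no root, then $e(H)\le\lambda(u-1)$.*

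*Proof.* We show that every proper subgraph $H$ of $T\cup\{f\}$ with at least two vertices satisfies
$$e(H)\le\lambda(v(H)-2)+1 .$$
This also gives $e(H)\le\lambda(v(H)-1)$ for every nonempty proper subgraph, which is (c). Part (a) follows by adding both roots and $f$. Part (b) follows by adding a root if there is none.

First let $T\cup\{f\}$ be one block. If $H$ has all its vertices, then $e(H)\le\kappa=2r\lambda+1$. Otherwise, up to symmetry, it suffices to check $ab\le\lambda(a+b-2)+1$ for $1\le a\le r$ and $1\le b\le r+1$. Both sides are affine in each variable, and the four corners follow from $1\le\lambda\le r$.

In general, $T\cup\{f\}$ is a smaller graph of the same kind glued to a block along an edge $g$, which is then deleted. Let $H_1$ and $H_2$ be the portions of $H$ on the two sides.

If $H$ contains both ends of $g$, add $g$ to both portions. At least one is still proper, and a complete side exceeds the bound by exactly one. Hence $e(H)+2\le\lambda(v(H)-2)+3$.

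If $H$ contains exactly one end of $g$, apply the first bound to a portion with at least two vertices and the second bound to the other. If $H$ contains no end of $g$ and both portions are nonempty, apply the second bound to both. If one portion is empty, apply the first bound to the other. □

*Proof of Theorem 2.1.3 (i).* By monotonicity, we may use the union of two independent masks $G_1$ and $G_2$, with densities
$$p_1=(1+\varepsilon/2)p_c,\qquad p_2=\varepsilon p_c/2 .$$
Fix $\eta>0$ with $(1-\eta)(1+\varepsilon/2)^\lambda>1$. Call the first $M_0=\lfloor\eta N\rfloor$ rows and the first $M_0$ columns *central*.

*(i) Amplification.* Fix $t$. A *decoration* of a central position is a $t$-witness for it whose inner vertices are not central. Let $y$ be the expected number of decorations of a given position in $G_1$. By (13),
$$\frac y{p_1}\longrightarrow \mathrm{FC}_t\,\gamma^{-t}\big((1-\eta)(1+\varepsilon/2)^\lambda\big)^{2rt}\qquad(N\to\infty).$$
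This limit tends to infinity with $t$. Hence $\varphi:=M_0y^\lambda$ tends to a constant, which we can make as large as we wish by choosing $t$.

Let $L$ be a *ladder*: a witness with $\lceil\log N\rceil$ expansions, each after the first applied to an edge between two vertices created by the previous one. It has $w=2r\lceil\log N\rceil$ inner vertices and degrees at most $2r+2$.

Fix a central position $f$. A *decorated ladder* consists of an embedding of $L$ in the central vertices, rooted at $f$, and a decoration of each of its edges, with disjoint sets of inner vertices. Let $\xi$ count the decorated ladders whose decorations all lie in $G_1$. If $\xi>0$, then minor steps compute $f$ from $O(\log N)$ observed entries. We have
$$\mathbb E\xi=(1+o(1))\,M_0^w\,y^{\lambda w+1}.$$

*(ii) Overlaps of decorations.* Condition on the presence of one decorated ladder. Let $L_0$ be its embedded ladder and $T$ the union of its decorations. For a central position $g$, let $y_T(g)$ be the conditional expected number of decorations of $g$.

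Decorations with no inner vertex in $T$ contribute at most $y$. Consider those with $u\ge1$ inner vertices and $e'$ edges in $T$. Since $Np_1^\lambda=\Theta(1)$, they contribute at most
$$p_1^{\,1+\lambda u-e'}\log^{O(1)}N .$$
We bound the exponent by Lemma 2.5.2 (a) and (b).

The remaining case is a decoration contained in $T$. Its inner vertices are connected, so they lie in a single decoration of $T$. Its roots must then be the roots of that decoration, and the two coincide.

Altogether, for some $c>0$ and some $\Lambda=\log^{O(1)}N$,
$$y_T(g)\le(1+N^{-c})\cdot\begin{cases}1&\text{if } g\text{ is an edge of }L_0,\\ \Lambda y&\text{if } g \text{ is not an edge of } L_0 \text{ but has both ends in }L_0,\\ y&\text{otherwise.}\end{cases}$$

*(iii) Overlaps of ladders.* The conditional expectation of $\xi$ is at most the sum, over all embeddings of $L$, of the product of $y_T(g)$ over the edges $g$.

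Given an embedding, let $H\subseteq L$ consist of the vertices and edges mapped to vertices and edges of $L_0$. Let $u$ be its number of inner vertices, and $b$ its number of components without a root. Let $d$ be the number of edges of $L$ that have both ends in $H$ but are not in $H$.

Put $\chi=1$ if $u=w$, and $\chi=0$ otherwise. Apply Lemma 2.5.2 to the graph induced on the vertices of $H$, and also to the components of $H$. This gives
$$\lambda u-e(H)+\chi\ge\max(b,d)\ge(b+d)/2 .$$
Fix $H$ and its map into $L_0$. Relative to $\mathbb E\xi$, and up to a factor $1+o(1)$, the embeddings that extend this map contribute at most
$$M_0^{-u}\,y^{-e(H)}\Lambda^d=\varphi^{-u}\,y^{\lambda u-e(H)}\Lambda^d\le\varphi^{-u}\,y^{b/2-\chi}.$$

Degrees in $L$ are bounded. So there are at most $C_0^u\,w^{2b}$ choices for $H$ and its map, where $C_0$ depends only on $r$. Indeed, we choose one vertex and its image for each component without a root, and then grow every component along its edges.

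Take $\varphi\ge6C_0$. We have $w^2y^{1/2}\to0$ and $(C_0/\varphi)^w/y\to0$. Summing over $u$ and $b$ gives
$$\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}\le1+O(1/\varphi)+o(1),$$
where the implied constant depends only on $r$. By Chebyshev's inequality, $\Pr(\xi=0)\le O(1/\varphi)+o(1)$.

Let $\Gamma$ be the set of central positions with $\xi>0$. By Markov's inequality, $|\Gamma|\ge M_0^2/2$ with probability $1-O(1/\varphi)-o(1)$.

*(iv) The last minor.* Fix such a $\Gamma$, and any position $(i,j)$. Let $A$ be the set of central rows other than $i$ that are adjacent to $j$ in $G_2$. Let $B$ be the set of central columns other than $j$ that are adjacent to $i$ in $G_2$. These are independent random sets of expected size $N^{\Omega(1)}$.

At least a third of the central rows have $M_0/4$ or more neighbours in $\Gamma$. By Chernoff's bound, with probability $1-\exp(-N^{\Omega(1)})$, the following all hold:

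- both $A$ and $B$ have size $N^{\Omega(1)}$;
- at least a quarter of the rows in $A$ are of this kind;
- each such row has at least $|B|/8$ neighbours in $B$.

By the Kővári–Sós–Turán theorem [11], $\Gamma$ then contains a complete $r\times r$ subgraph between $A$ and $B$. Together with $2r$ edges of $G_2$, it supplies all entries of a block other than $(i,j)$.

A union bound covers all $N^2$ positions. So, with probability $1-O(1/\varphi)-o(1)$, every missing entry is computed from $O(\log N)\le\log^2N$ observations. Since $\varphi$ can be taken arbitrarily large, the theorem follows. □

**Remark 2.5.3.** The experiments in [9, Section 2.6.4] also suggested that an $r$-closable random mask closes in a bounded number of rounds. For $r\ge3$ this fails at $p=(1+\varepsilon)p_c$. A bounded number of rounds uses boundedly many observations per entry. By (12), it fills only $O(N^2p)$ positions in expectation.

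## 3. Conclusion

In every fixed rank $r\ge3$, the minor-by-minor algorithm of [9] is optimal among local completion rules on uniformly random masks, including the constant in its threshold. As the density passes $p_c$, the number of observations needed to determine a typical entry drops from at least $N^\delta$ to at most $\log^2N$.

Two questions remain open here.

- **Rank two.** The upper bound in section 2.5 holds for $r=2$ as well. Our lower bound uses $r\ge3$ once, to bound the number of long singletons in step (iii) of Proposition 2.3.3. We do not know whether Theorem 2.3.2 holds for $r=2$.

- **The size of the jump.** We have not optimized $\delta$. The true size of the smallest set that determines a typical entry below $p_c$ remains to be found.
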